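# Near-Optimal Space for Clustering with Outliers on Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the worst-case memory needed to maintain an $\varepsilon$-coreset for Euclidean $(k,z)$-clustering with $m$ outliers over a sliding window. For fixed $z$, our algorithm reports a coreset of size $(1+o(1))m+\widetilde O(\Phi)$ using $\widetilde O(km+d(m+\Phi))$ bits. Here $\Phi\le k\varepsilon^{-z-2}$, and $m+\Phi$ is the optimal *offline* coreset size in high dimension, up to polylogarithmic factors. The previous algorithm spends $\widetilde O((d^z+kd)m/\varepsilon)$ points on the outliers alone. We also show that each term of our memory bound is needed. In particular, for $k\ge2$, merely returning approximate centers on the line takes $\Omega(km)$ bits, which separates sliding windows from insertion-only streams.

## 1 Introduction

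In clustering with outliers, a solution may ignore the $m$ points that it serves worst. For a finite $X\subseteq\mathbb R^d$, a set $C$ of $k$ centers and $z\ge1$, put

$$\mathrm{cost}^{(m)}(X,C)=\min_{O\subseteq X,\,|O|\le m}\sum_{x\in X\setminus O}\mathrm{dist}^z(x,C),\qquad \mathrm{OPT}(X)=\min_{|C|=k}\mathrm{cost}^{(m)}(X,C).$$

Minimizing this cost is the $(k,z,m)$-clustering problem. It includes robust $k$-median ($z=1$) and robust $k$-means ($z=2$).

**The sliding-window setting.** At most $n$ distinct points of $[\Delta]^d$ arrive one at a time, and only the latest $W\le n$ form the current input. The stream is fixed independently of the algorithm's random choices.

**Coresets for clustering with outliers.** A coreset is a weighted subset that preserves the cost of every center set (Definition 2.1). Anonymous (2026) gave the first sliding-window coreset for this problem. For fixed $z$, both its size and the number of stored points are

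$$\widetilde O\Big(\frac{k}{\min\{\varepsilon^4,\varepsilon^{2+z}\}}+\frac{(d^z+kd)m}{\varepsilon}\Big).\tag{1}$$

That paper asks whether the dependence on $m$ can be lowered to $O(m)$, as it can offline. To state the offline bound, define

$$\chi(\varepsilon)=\begin{cases}m^{z/(z+2)}\varepsilon^{-4/(z+2)},&z\le2,\\ \min\{m,\sqrt m\,\varepsilon^{-z/2}\},&z>2,\end{cases}$$

$$\psi(k,\varepsilon)=\min\Big\{\varepsilon^{-z-2},\ \ k^{z/(z+2)}\varepsilon^{-2}+\chi(\varepsilon),\ \ d\,\varepsilon^{-\max\{2,z\}}\Big\},\qquad \Phi=k\,\psi(k,\varepsilon).$$

Let $\Phi_\infty\ge\Phi$ be the same quantity with the third entry of the minimum omitted. P. Huang et al. (2026) proved that the optimal offline size over all dimensions is $\Theta(m)+\widetilde\Theta(\Phi_\infty)$.

**Main results.** The answer to the question is yes for the coreset size and no for the total memory. Throughout, $z\ge1$ is a fixed real number, and $\widetilde O$ hides powers of $\log(2nd\Delta/(\varepsilon\delta))$ whose exponents depend on $z$.

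**Theorem 1.1.** *Let $k,m\ge1$ and $0<\varepsilon,\delta<1$. With probability at least $1-\delta$, a sliding-window algorithm can report at all times an $\varepsilon$-coreset for $(k,z,m)$-clustering of size*

$$\big(1+O(1/\log 2n)\big)\,m+\widetilde O(\Phi).$$

*It stores $\widetilde O(m+\Phi)$ input points, and its entire memory is*

$$\widetilde O\big(km+d(m+\Phi)\big)\ \text{bits}.\tag{2}$$

*An update takes $\widetilde O(d)$ time, and the time for a report is bounded by (2).*

Compared with (1), the outlier term of the size loses the whole factor $(d^z+kd)/\varepsilon$. Measured in bits, this term drops from $(d^{z+1}+kd^2)m/\varepsilon$ to $(k+d)m$. Moreover, $\Phi$ never exceeds the first term of (1). For $k$-median it is at most $k\varepsilon^{-3}$, against $k\varepsilon^{-4}$.

**Theorem 1.2.** *Consider randomized sliding-window algorithms that are correct at each fixed time with probability at least $2/3$. Let $d\ge1$ and $\varepsilon\le1/4$.*

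*(a) Suppose $k\ge2$, $\alpha\ge1$, $W\ge(k+1)(2m+1)$, $n\ge2W$ and $\Delta\ge18\lceil\alpha\rceil(k+2)W^2$. Returning an $\alpha$-approximate center set requires $\Omega(km)$ bits.*

*(b) Suppose $W\ge m+k$ and $\Delta\ge2(m+k)$. Returning an $\varepsilon$-coreset requires output size $m+k$ and $d(m+k)-1$ bits of memory.*

*(c) Suppose $X_0$ is a multiset of $N\le W$ points of $\mathbb R^d$ with $\mathrm{OPT}(X_0)\ge1$ and diameter at most $\Delta_0$, where $\Delta_0\ge 1$, and every $2\varepsilon$-coreset of $X_0$ has at least $R$ points. If $\Delta\ge c\,dN^2\Delta_0/\varepsilon$ for a suitable $c=c(z)$, then returning an $\varepsilon$-coreset requires $dR-1$ bits.*

A coreset yields a $2$-approximate solution, so (a) applies to coresets too. The two theorems have the following consequences.

- If $\varepsilon$ is constant or $m\ge\Phi$, the space complexity is $\widetilde\Theta(km+dm+dk)$ bits in every dimension. The leading constant $1$ in the coreset size is also optimal.
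- For $\varepsilon\le\varepsilon_0(z)$, P. Huang et al. (2026, Theorem 1.3) give a finite Euclidean instance whose $\varepsilon$-coresets all have size $\Omega(m)+\widetilde\Omega(\Phi_\infty)$. Apply (c) to a rescaled copy of their instance for accuracy $2\varepsilon$, or (b) if its optimum is zero. Then (2) is tight up to polylogarithmic factors for all $k,m$ and small $\varepsilon$, once $d,W,\Delta$ are large enough to hold that instance. We do not claim that the term $d\Phi$ is tight in low dimension.
- Jiang & Lou (2025, Theorem 1.2) handle robust $k$-median in space $\widetilde O(k+m)\,\mathrm{poly}(d\varepsilon^{-1}\log\Delta)$, even with deletions. For $k=m$ and constant $d,\varepsilon$, sliding windows are therefore quadratically harder.

**Technical overview.** An offline construction knows the size of each cluster and gives its sample exactly that weight. This matters for clusters of about $m$ points, where one unit of weight decides whether the cluster can be discarded. In a sliding window, these sizes change as points expire. Anonymous (2026) deals with this by storing about $m/\varepsilon$ points per bucket, including buckets that could otherwise be sampled sparsely.

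**Our idea.** We keep counts separately from locations. Exact counts are needed only below $2m$, and each counted point needs only a timestamp and a polylogarithmic signature. Coordinates are stored only for samples, which are reweighted by the counts at query time.

The samples come from a hierarchy of buckets whose thresholds grow geometrically as the buckets shrink. Each sampled group then lies in a bucket of comparable or larger mass. We prove that independent sampling, with this partial reweighting, already attains the offline size. No merging of summaries and no vanilla coreset algorithm is involved.

### 1.1 Related Work

**Clustering in sliding windows.** Without outliers, Braverman et al. (2016) obtained a constant approximation in $\mathrm{poly}(k,\log W)$ space. Epasto et al. (2022) obtained a $(1+\varepsilon)$-approximation, and Woodruff et al. (2023) reached the first term of (1). Our storage primitive is the bucketing-based sketch of Epasto et al. Our hierarchy follows the heavy-cell method (Frahling & Sohler, 2005; Braverman et al., 2017; Hu et al., 2018). Consistent hashing (Czumaj et al., 2022) was applied to outliers by Jiang & Lou (2025).

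For $k$-center with outliers, de Berg et al. (2021) proved an $\Omega(km)$ bound in a model that counts stored expiration times. Theorem 1.2(a) exploits the same phenomenon for sum objectives and arbitrary randomized algorithms.

**Offline coresets.** The $\Omega(m)$ size bound is due to L. Huang et al. (2023). Grouping clusters by distance to the query and chaining over two kinds of covers come from Cohen-Addad et al. (2022) and L. Huang et al. (2024; 2026). From P. Huang et al. (2026) we take the dual form of the cost, the localization of the error to inliers with multiplicative slack in the threshold, and the trade-off that produces $\chi$. Their theorem concerns a static, fully known input, so we prove the sampling guarantee that we need in full. Unlike theirs, our logarithmic factors involve $n$ and $\Delta$.

## 2 Preliminaries

**Notation.** For a weighted set $P$, write $w(P)$ for its total weight, $P(Y)$ for the weight of a subset $Y$, and $P(f)=\sum_xw_P(x)f(x)$. Ordinary sets have unit weights. For real $h\ge0$, $\mathrm{cost}^{(h)}(P,C)$ is the least cost left after fractionally removing weight at most $h$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $z$.

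**Definition 2.1 (Coreset with outliers).** *A nonnegatively weighted subset $S$ of $X$ is an $\varepsilon$-coreset if $\mathrm{cost}^{(h)}(S,C)\in(1\pm\varepsilon)\,\mathrm{cost}^{(h)}(X,C)$ for all $h\in[0,m]$ and all sets $C\subseteq\mathbb R^d$ of $k$ centers.*

We assume $k,m\le n$, since otherwise the window can be stored. Set

$$\ell=\Big\lceil c_z\log_2\frac{2nd\Delta}{\varepsilon\delta}\Big\rceil,\quad \Gamma=8\ell^{3/2},\quad K=k\ell(\ell+1),\quad \eta=\varepsilon\ell^{-2z-5},\quad M=\lceil\ell\,\psi(K,\eta)\rceil.$$

Here $c_z$ is sufficiently large, and constants hidden by $\lesssim$ do not depend on it. Note that $KM=\widetilde O(\Phi)$ and $M\ge\ell\eta^{-2}$.

A *$p$-sample* $Z$ contains each point independently with probability $p$. If $|g|\le1$ and $g$ is supported on $y$ points, Bernstein's inequality gives

$$\Pr\Big[\Big|\frac1p\sum_{x\in Z}g(x)-\sum_xg(x)\Big|>\sqrt{2yu/p}+u/p\Big]\le2e^{-u}.\tag{3}$$

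### 2.1 Hashing and bucketing-based sketches

Let $A\in\{\pm1\}^{\ell\times d}$ be uniformly random. We call $Ax$ the *signature* of $x$. The next two lemmas are proved in Section A.1.

**Lemma 2.2.** *There are maps $\varphi_0,\dots,\varphi_\ell$, computable from the signature in $\mathrm{poly}(\ell)$ time, for which the following hold with probability at least $1-n^2e^{-\ell/24}$.*

1. *Stream points with equal $\varphi_i$-values are at distance less than $2^i$.*
2. *Every window $X$ has a subset $O_i$ with $|O_i|\le m+(\Gamma/2^i)^z\,\mathrm{OPT}(X)$ and $|\varphi_i(X\setminus O_i)|\le K/\ell$.*

A *level-$i$ bucket* of a window $X$ is a nonempty set $X\cap\varphi_i^{-1}(u)$. Level-$0$ buckets are singletons. Different levels need not be nested.

**Lemma 2.3 (after Epasto et al., 2022).** *For a substream $Z$, a cap $b$ and a budget $B$, there is a deterministic sketch $\mathsf{Recent}(i,Z,b,B)$ with $O(B)$ records. Define its load as $\sum_U\min\{|Z\cap U|,b\}$, summed over the level-$i$ buckets of the current window. The sketch detects whether its load is at most $B$, in which case we say that it* fits. *If it fits, it holds the newest $\min\{|Z\cap U|,b\}$ points of $Z\cap U$ for every bucket $U$.*

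## 3 Layered Coreset Summaries

We describe what a query returns and deduce Theorem 1.1 from two lemmas. The first concerns the data structure, and the second the accuracy of its output.

### 3.1 Summary interface and main results

Let $\theta_0=\max\{M,\lceil m/K\rceil\}$ and $p_0=1$. For $1\le j\le\ell$, let

$$\theta_j=2^{\lfloor zj\rfloor}\theta_0,\qquad p_j=M/\theta_j.$$

Then $m\le K\theta_0\le m+KM$, and $\ell/p_j\le\eta^2\theta_j$ for all $j\ge0$. By (3), a fixed set $Y$ and a $p_j$-sample $Z$ satisfy

$$\Big|\frac{|Z\cap Y|}{p_j}-|Y|\Big|\le\sqrt{\frac{|Y|\ell}{p_j}}+\frac{\ell}{p_j}\le2\eta\max\{|Y|,\theta_j\}\le\frac14\max\{|Y|,\theta_j\}\tag{4}$$

with probability at least $1-2e^{-\ell/2}$.

**Definition 3.1 (Layering).** *A layering of $X$ is a partition $X=X_0\cup\dots\cup X_s$ with $s\le\ell$. Each $j\ge1$ comes with a radius $r_j>0$ and a family $\mathcal U_j$ of disjoint subsets of $X$, called* hosts, *that cover $X_j$. We require $|X_0|\le(1+2/\ell)m+2KM$ and, for $j\ge1$:*

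- *(L1) $|X_j|\le16K\theta_j$ and $|\mathcal U_j|\le4K$.*
- *(L2) Each host in $\mathcal U_j$ has diameter at most $r_j$ and at least $2^{-z-2}\theta_j$ points.*
- *(L3) $K\theta_jr_j^z\le2\ell(4\Gamma)^z\,\mathrm{OPT}(X)$.*

*The* ring *of $U\in\mathcal U_j$ is $R_U=U\cap X_j$. A host is* small *if $|U|<2m$ and* large *otherwise.*

Hosts of different layers may overlap and are treated as different objects.

**Definition 3.2 (Calibrated sample).** *Let $Z'_j$ be a $p_j$-sample for each $j\ge1$. For $U\in\mathcal U_j$, let $H_U$ be $Z'_j\cap R_U$ with weights $1/p_j$.*

- *If $U$ is large, put $S_U=H_U$.*
- *If $U$ is small, let $S_U$ spread weight $|R_U|$ equally over $Z'_j\cap R_U$. If that set is empty, put this weight on any one point of $U$.*

*The calibrated sample is $S=X_0+\sum_US_U$, summed over the hosts of all layers.*

All positive weights of $S$ are at least $1$.

**Lemma 3.3.** *There is a data structure, within the space and time bounds of Theorem 1.1, that uses the samples $Z'_j$ and further independent random bits $\omega$. With probability at least $1-\delta/2$, for every window, $\omega$ determines a layering and the query returns its calibrated sample.*

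**Lemma 3.4.** *For a fixed layering of a window, with probability at least $1-\delta/(2n)$, the calibrated sample is an $\varepsilon$-coreset of size $(1+2/\ell)m+O(\ell KM)$.*

*Proof of Theorem 1.1.* Condition on $\omega$ and apply Lemma 3.4 to each of the at most $n$ windows for which $\omega$ determines a layering. Together with Lemma 3.3, the total failure probability is at most $\delta$. Finally, $\ell KM=\widetilde O(\Phi)$. □

### 3.2 A sliding-window implementation

*Proof of Lemma 3.3.* The bits $\omega$ specify $A$ and independent $p_j$-samples $Z_j$ of the stream, for $0\le j\le\ell$. Set

$$(b_0,B_0)=(\theta_0,\ m+2K\theta_0/\ell),\qquad (b_j,B_j)=(M,\ 4KM)\quad(j\ge1).$$

Thus $b_j=p_j\theta_j$ and $B_j\le4Kb_j$ for every $j$.

**Maintain the sketches.** For $0\le i,j\le\ell$, keep

$$\begin{aligned}\mathsf{Test}_{i,j}&=\mathsf{Recent}(i,Z_j,b_j,B_j),\\ \mathsf{Sample}_{i,j}&=\mathsf{Recent}(i,Z'_j,3M,32KM)\qquad(j\ge1),\\ \mathsf{Count}_i&=\mathsf{Recent}(i,\text{whole stream},2m,72Km).\end{aligned}$$

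Every record has a timestamp and a signature. Only $\mathsf{Test}$ and $\mathsf{Sample}$ also keep coordinates, so $O(\ell m+\ell^2KM)$ input points are stored. The $\mathsf{Count}$ sketches use $\widetilde O(km)$ bits, and $A$ uses $d\ell$ bits. This gives (2). An update computes one signature and performs $\mathrm{poly}(\ell)$ dictionary operations.

**The good event.** Fix a window $X$. Let $Y_{i,j}$ be the union of its level-$i$ buckets with fewer than $2\theta_j$ points. Assume that Lemma 2.2 holds. Assume also that (4) holds, for $Z_j$ and $Z'_j$, on every bucket, every $O_i$ and every $Y_{i,j}$.

These sets depend only on $X$ and $A$. Over all windows there are $O(n^2\ell^2)$ conditions, so the assumptions fail with probability at most $\delta/2$. The samples $Z'_j$ will be used only in the last step.

**Consequences of a test.** Call a level-$i$ bucket $U$ *$j$-heavy* if $|Z_j\cap U|\ge b_j$. By (4), a $j$-heavy bucket has at least $\theta_j/2$ points, and every bucket outside $Y_{i,j}$ is $j$-heavy. Also, a bucket inside $Y_{i,j}$ has fewer than $3b_j$ points of $Z_j$.

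If $\mathsf{Test}_{i,j}$ fits, it identifies the $j$-heavy buckets, and $|Z_j\cap Y_{i,j}|\le3B_j\le12Kb_j$. Hence, using (4) once more,

$$\text{at most }4K\text{ level-}i\text{ buckets are }j\text{-heavy},\qquad |Y_{i,j}|\le16K\theta_j.\tag{5}$$

Conversely, $\mathsf{Test}_{i,j}$ fits whenever $(\Gamma/2^i)^z\mathrm{OPT}(X)\le K\theta_j/\ell$. Indeed, its load is at most $Kb_j/\ell+|Z_j\cap O_i|$. For $j=0$ this is at most $B_0$. For $j\ge1$ we have $|O_i|\le2K\theta_j$, so (4) bounds the load by $KM/\ell+2.5KM\le B_j$.

**Choose the layers.** Let $s\ge0$ be the least integer such that $\mathsf{Test}_{s-j,j}$ fits for all $0\le j\le s$. Since $\theta_j\ge2^{zj-1}\theta_0$, a candidate $s$ passes all its tests if

$$K\theta_02^{sz}\ge2\ell\,\Gamma^z\,\mathrm{OPT}(X).\tag{6}$$

This holds at $s=\ell$, because $K\ge2\ell$, $\mathrm{OPT}(X)\le n(\sqrt d\Delta)^z$ and $2^\ell\ge\Gamma n\sqrt d\Delta$.

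Put $x\in X$ in $X_j$ for the least $j$ such that its level-$(s-j)$ bucket is not $j$-heavy. Such a $j\le s$ exists because level-$0$ buckets are singletons. For $j\ge1$, let $\mathcal U_j$ consist of the $(j-1)$-heavy buckets of level $s-j+1$, and let $r_j=2^{s-j+1}$. These hosts cover $X_j$.

We have $|X_0|\le B_0\le(1+2/\ell)m+2KM$. Since $X_j\subseteq Y_{s-j,j}$, (5) gives (L1). Lemma 2.2 and $\theta_{j-1}/2\ge2^{-z-2}\theta_j$ give (L2). If $s\ge1$, then (6) fails at $s-1$, so

$$K\theta_jr_j^z\le4^zK\theta_02^{(s-1)z}<2\ell(4\Gamma)^z\,\mathrm{OPT}(X).$$

This is (L3).

**Query.** Given the lists of heavy buckets, a signature determines the layer and host of its point. The sketch $\mathsf{Test}_{s,0}$ holds all of $X_0$, and the tests hold at least one point of every host.

For $j\ge1$, (4) and (5) bound the load of $\mathsf{Sample}_{s-j,j}$ by $4K\cdot3M+20KM$, so it fits. By (4), no bucket inside $Y_{s-j,j}$ reaches the cap $3M$. The sketch therefore holds all of $Z'_j\cap X_j$.

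Suppose $U\in\mathcal U_j$ is small, and let $i=s-j+1$. Then $\theta_{j-1}\le2|U|<4m$. By (5), the load of $\mathsf{Count}_i$ is at most

$$4K\cdot2m+16K\theta_{j-1}\le72Km.$$

Thus a host is small exactly when $\mathsf{Count}_i$ fits and holds fewer than $2m$ unexpired records for it. In that case we have all signatures of $U$, and hence the exact value of $|R_U|$. This supplies everything in Definition 3.2, in time nearly linear in the memory bound. □

### 3.3 Correctness

Fix $C$ and $h\in[0,m]$, and put $v(x)=\mathrm{dist}^z(x,C)$. For $\tau\ge0$ and a weighted set $P$, define

$$f_\tau=\min\{v,\tau\},\qquad F_P(\tau)=P(f_\tau)-h\tau,\qquad I_P(\tau)=\sum_{x:\,v(x)<\tau}w_P(x)v(x).$$

We use the dual formula (cf. P. Huang et al., 2026, Lemma 1.1)

$$V_P:=\mathrm{cost}^{(h)}(P,C)=\max_{\tau\ge0}F_P(\tau).\tag{7}$$

Indeed, $v\ge f_\tau$, and removing weight $h$ lowers $P(f_\tau)$ by at most $h\tau$. Equality holds when $\tau$ is the largest value of $v$ that survives an optimal removal, or $0$ if nothing survives.

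The next two lemmas are proved in Sections B and C.

**Lemma 3.5.** *Let all positive weights of $P$ and $Q$ be at least $1$. Let $0<\gamma<1/2$ and $J=\lceil\log_2m\rceil+1$. Suppose that for all $\tau\ge0$,*

$$|P(f_\tau)-Q(f_\tau)|\le\gamma\big(V_P+V_Q+I_P(\tau)+I_Q(\tau)\big).$$

*Then $(1-2(J+1)\gamma)V_Q\le(1+2\gamma)V_P$, and the same holds with $P$ and $Q$ exchanged.*

The *type* $D_U$ of $U\in\mathcal U_j$ is $1$ if $\mathrm{dist}(U,C)<2r_j$. Otherwise it is the power of two with $D_Ur_j\le\mathrm{dist}(U,C)<2D_Ur_j$. Call $U$ *remote* if $D_U>1/\eta$.

For the analysis, let $S^C_U=R_U$ if $U$ is small and remote, and $S^C_U=S_U$ otherwise. Put $S^C=X_0+\sum_US^C_U$.

**Lemma 3.6.** *Fix a layering and $j\ge1$. With probability at least $1-O(n\ell)e^{-\ell/2}$, for all $C$ and $\tau$,*

$$\Big|\sum_{U\in\mathcal U_j}\big(S^C_U(f_\tau)-R_U(f_\tau)\big)\Big|\lesssim\eta\ell^2\,\Psi,$$

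*where $\Psi=K\theta_jr_j^z+\mathrm{cost}^{(m)}(X,C)+I_X(\tau)+I_{S^C}(\tau)$.*

*Proof of Lemma 3.4.* With probability at least $1-\delta/(2n)$, every layer satisfies Lemma 3.6, and (4) holds for $Z'_j$ on $X_j$. Each layer $j\ge1$ then contributes at most $20KM+4K$ points, which gives the size bound.

Fix $C$ and $h$. Sum Lemma 3.6 over the layers, using (L3) and $\mathrm{OPT}(X)\le\mathrm{cost}^{(m)}(X,C)\le V_X$. Then $X$ and $S^C$ satisfy the hypothesis of Lemma 3.5 with

$$\gamma\lesssim\eta\ell^{4+3z/2}=\varepsilon\ell^{-1-z/2}.$$

As $J\le\ell$ and $\ell$ is large, $V_{S^C}\in(1\pm\varepsilon/3)V_X$.

The sets $S$ and $S^C$ differ only by moving weight within remote hosts. Such a move changes $v$ by a factor of at most $a=(1+\eta)^z$. Hence $F_S(a\tau)\le aF_{S^C}(\tau)$, and likewise with the two sets exchanged. By (7), $V_S$ and $V_{S^C}$ agree within the factor $a\le1+\varepsilon/3$. Therefore $V_S\in(1\pm\varepsilon)V_X$. □

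## 4 Lower Bounds

We give the algorithm the current time and its random bits for free. Its output must be a function of these and its memory.

*Proof of Theorem 1.2(a).* In the Index problem, Alice holds $N$ bits and sends one message to Bob, who must output a bit whose position only he knows. Success probability $2/3$ requires $\Omega(N)$ bits, even with public randomness (Kremer et al., 1999). We take $N=m\lfloor(k+1)/2\rfloor$.

Work on an axis-parallel line, and let $\Lambda=18\lceil\alpha\rceil W^2$. There are $k+1$ *sites*. Inserting at site $a$ at time $u\le2W$ means inserting the point $a\Lambda+u$, so all points are distinct. Fix $\lfloor(k+1)/2\rfloor$ disjoint pairs of sites.

Alice plays $m$ rounds. In each round she goes through the pairs and inserts one point at each site of the pair, in an order that encodes one bit. She then sends the memory.

Suppose Bob wants the bit of pair $\{a,a'\}$ in round $t$. He inserts $t$ points at each of $a$ and $a'$, and $m+1$ points at every other site. He then inserts at one of the other sites until the window starts with the second point of that pair in round $t$. This is possible because $(k+1)m+2m+(k-1)(m+1)\le W$.

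The site that came first in the pair now has exactly $m$ window points, and every other site has at least $m+1$. Discarding the former shows that $\mathrm{OPT}\le W(2W)^z$.

Call a site $e$ *served* if a center lies within $\Lambda/3$ of $e\Lambda$. Any $k$ centers leave some site unserved. If that site has more than $m$ points, the cost is at least

$$(\Lambda/3-2W)^z\ge(4\alpha W^2)^z>\alpha W(2W)^z.$$

So an $\alpha$-approximate solution leaves exactly the site with $m$ points unserved, and Bob learns his bit. □

**Lemma 4.1.** *Let $y_1,\dots,y_N\in[\Delta-1]^d$ be distinct vectors with odd coordinates, where $N\le W$. Suppose that for all $\xi_1,\dots,\xi_N\in\{0,1\}^d$, every $\varepsilon$-coreset of $\{y_i+\xi_i\}_i$ has at least $R$ points. Then maintaining a coreset needs $dR-1$ bits.*

*Proof.* Draw the $\xi_i$ uniformly, and fix random bits for which the algorithm succeeds with probability at least $2/3$ over this input. The cubes $y_i+\{0,1\}^d$ are disjoint, so a correct output determines at least $R$ of the $\xi_i$. Any fixed output is thus correct with probability at most $2^{-dR}$. With $B$ bits there are at most $2^B$ outputs, so $2^{B-dR}\ge2/3$. □

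*Proof of Theorem 1.2(b).* By Lemma 4.1, it suffices to show that a coreset $S$ of a set $X$ of $m+k$ distinct points contains them all. Suppose $x\in X$ has weight zero. Choose $C\subseteq X$ of size $k$ with $x\in C$. Since $\mathrm{cost}^{(m)}(X,C)=0$, the weight of $S$ outside $C\setminus\{x\}$ is at most $m$. Replacing the center $x$ by a point outside $X$ leaves the cost of $S$ at zero and makes the cost of $X$ positive, a contradiction. □

*Proof of Theorem 1.2(c).* Scale $X_0$ by $\Lambda=c'dN^2/\varepsilon$ and translate it so that each coordinate has minimum $1$. Round coordinates to odd integers, and resolve collisions by even increases of the first coordinate. This gives distinct vectors $y_i$, which fit in the grid when $c$ is large compared with $c'$. In the original units, each $y_i+\xi_i$ lies within $\zeta=(2\sqrt d+2N)/\Lambda$ of its source point, and $N\zeta\le4\varepsilon/c'$.

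Let $S$ be an $\varepsilon$-coreset of the perturbed set. Taking $h=0$ and distant centers shows that $w(S)\le2N$. Move the points of $S$ back to their sources to obtain $S_0$.

By Minkowski's inequality, moving every point of a weighted set $P$ by at most $\zeta$ changes $\mathrm{cost}^{(h)}(P,C)^{1/z}$ by at most $\zeta w(P)^{1/z}$. With $u=\mathrm{cost}^{(h)}(X_0,C)^{1/z}\ge1$, we get

$$\mathrm{cost}^{(h)}(S_0,C)^{1/z}\in(1\pm\varepsilon)^{1/z}(u\pm N\zeta)\pm2N\zeta\subseteq(1\pm2\varepsilon)^{1/z}u$$

for large $c'=c'(z)$. So $S_0$ is a $2\varepsilon$-coreset of $X_0$, and $|S|\ge R$. Lemma 4.1 completes the proof. □

## 5 AI Disclosure

An AI system produced the results, proofs and text of this paper. No experiments were run.

## A Adaptations of Existing Results

### A.1 Hashing and sketching

*Proof of Lemma 2.2.* For a fixed vector $y$, we have $\|Ay\|^2\in(1\pm\frac12)\ell\|y\|^2$ with probability at least $1-2e^{-\ell/24}$ (Achlioptas, 2003). So with the stated probability, all differences $y$ of stream points satisfy

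$$\tfrac12\sqrt\ell\,\|y\|\le\|Ay\|\le2\sqrt\ell\,\|y\|.$$

We use diagonally shifted grids, as in Chan (1998). Let $u(x)=\lfloor2\ell\,2^{-i}Ax\rfloor\in\mathbb Z^\ell$. Let $e(x)$ be the least residue modulo $\ell+1$ taken by no coordinate of $u(x)$. Define

$$\varphi_i(x)=\Big(e(x),\ \Big\lfloor\frac{u(x)-e(x)\mathbf 1}{\ell+1}\Big\rfloor\Big).$$

If $\varphi_i(x)=\varphi_i(x')$, then $\|u(x)-u(x')\|_\infty\le\ell-1$. Hence $\|A(x-x')\|_\infty<2^{i-1}$ and $\|x-x'\|<2^i$.

If two stream points lie in a ball of radius $2^i/\Gamma$, then $\|u(x)-u(x')\|_\infty\le1$. If also $e(x)=e(x')$, their hash values agree, because no coordinate has that residue. The stream points in such a ball therefore take at most $\ell+1$ values.

Take these balls around $k$ optimal centers, and let $O_i$ be the set of window points outside them. Apart from the $m$ outliers, each point of $O_i$ contributes more than $(2^i/\Gamma)^z$ to $\mathrm{OPT}(X)$. □

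*Proof of Lemma 2.3.* Call a point of $Z$ *live* if fewer than $b$ later points of $Z$ have its hash value. We store the newest $B+1$ live points, or all of them if there are fewer.

An arrival from $Z$ is inserted, and at most one earlier point ceases to be live. If that point is stored, so are all later points of $Z$ with its hash value. We detect this case by seeing $b+1$ records with that value, and we delete the oldest of them. Otherwise we delete the oldest record overall if there are $B+2$. Both cases preserve the invariant.

The load equals the number of live window points. It is at most $B$ exactly when at most $B$ stored records are unexpired, and then all live window points are stored. □

### A.2 Covers and chaining

An *$\alpha$-cover* of a family of functions is a set that contains, for each member, a function within $\alpha$ of it in the supremum norm.

**Lemma A.1.** *Let $P\subseteq\mathbb R^d$ have at most $n$ points. Let $T\ge1$, $0<\alpha\le1$ and $\rho=\max\{1,\min\{2T,\mathrm{diam}\,P\}\}$. The functions $x\mapsto\min\{\|x-c\|,T\}$ on $P$, for $c\in\mathbb R^d$, have an $\alpha$-cover whose size has logarithm*

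$$O\big(\min\{d,\rho^2/\alpha^2\}\log(4nT/\alpha)\big).$$

*Proof.* Let $a\in P$ be nearest to $c$. If $\|a-c\|\ge T$, the function is the constant $T$. Otherwise $c$ lies in one of $n$ balls of radius $T$, and $\alpha$-nets of these balls give the bound involving $d$.

For the other bound, move $c$ toward $a$ by at most $\alpha/2$ so that $c=a+\sigma u$, where $\|u\|=1$ and $\sigma$ is a multiple of $\alpha/2$. The point $a$ remains nearest, so $\sigma\le\|x-c\|$ for all $x\in P$. The function equals $T$ wherever $\|x-a\|>2T$, and all other points have $\|x-a\|\le\rho$.

We approximate $u$ by the perceptron argument (cf. Zhang, 2002). Put $\beta=\alpha/(4\rho)$ and $e_x=(x-a)/\|x-a\|$ for $x\ne a$. Start from $u'=0$. While some $x$ has $|\langle u-u',e_x\rangle|>\beta$, add $\pm\beta e_x$ to $u'$, with the sign of this inner product. Each step lowers $\|u-u'\|^2$ by more than $\beta^2$. So, given $a$, there are at most $(2n+1)^{1/\beta^2}$ possible final vectors $u'$.

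For $\|x-a\|\le\rho$, the number

$$q(x)=\|x-a\|^2+\sigma^2-2\sigma\langle u',x-a\rangle$$

differs from $\|x-c\|^2$ by at most $2\sigma\beta\rho\le(\alpha/2)\|x-c\|$. Hence $\sqrt{\max\{q(x),0\}}$ is within $\alpha/2$ of $\|x-c\|$. Truncating at $T$ and counting the triples $(a,\sigma,u')$ finishes the proof. □

**Lemma A.2.** *Let $|P|\le n$ and $E\ge\ell$. Let $\mathcal G$ be a family of functions $P\to[0,1]$ with an $\alpha$-cover of size at most $e^{E/\alpha^2}$ for every $\alpha\in[1/n,1]$. Let $H$ be a $p$-sample of $P$ with weights $1/p$. With probability at least $1-e^{-\ell}$, every $g\in\mathcal G$ satisfies*

$$|H(g)-P(g)|\lesssim\ell\sqrt{\nu E/p},\qquad\text{where }\nu=P(\mathrm{supp}\,g)+H(\mathrm{supp}\,g).$$

*Proof.* For $1\le t\le\log_2n$, let $\pi_t$ approximate $g$ in a fixed $2^{-t}$-cover. Put $g_t=\max\{\pi_t-2^{-t},0\}$ and $g_0=0$. Then $0\le g_t\le g\le g_t+2^{1-t}$. Thus $g_t-g_{t-1}$ is supported within $\mathrm{supp}\,g$ and is bounded by $2^{2-t}$ in absolute value.

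As $g$ varies, there are at most $\exp(2E4^t)$ such differences. Apply (3) to each one, with its own support size and $u=3E4^t$. With probability at least $1-\sum_{t\ge1}2e^{-E4^t}\ge1-e^{-\ell}$, for all $g$ and $t$,

$$|(H-P)(g_t-g_{t-1})|\lesssim\sqrt{\nu E/p}+2^tE/p.$$

If $\nu\le E/p$, the trivial bound $|H(g)-P(g)|\le\nu$ suffices. Otherwise choose $L\ge0$ with $2^L\le\sqrt{p\nu/E}<2^{L+1}$. Since $p\nu\le2n$, we have $L\le\log_2n$. Each of the first $L$ differences contributes $O(\sqrt{\nu E/p})$. The remainder $g-g_L$ contributes at most $2^{1-L}\nu\le4\sqrt{\nu E/p}$. □

## B From Truncated Costs to Costs with Outliers

*Proof of Lemma 3.5.* The function $F_P$ is concave, and $F_P(0)=0$. For $\tau>0$, its left derivative is $-q_P(\tau)$, where $q_P(\tau)=h-P(\{v\ge\tau\})$. Moreover,

$$I_P(\tau)=F_P(\tau)+\tau q_P(\tau).\tag{8}$$

The same facts hold for $Q$.

We may assume $V_Q>0$. Let $\tau_0>0$ maximize $F_Q$. Then $q_Q(\tau_0)\le0$, so $I_Q(\tau)\le I_Q(\tau_0)\le V_Q$ for all $\tau\le\tau_0$.

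Put $\tau_t=(1-2\gamma)^t\tau_0$ and $q_t=q_P(\tau_t)$. The sequence $q_t$ is nonincreasing, $q_0\le m$, and every strict decrease is by at least $1$. We claim that some $0\le t\le J$ satisfies

$$q_t\le0\qquad\text{or}\qquad q_{t+1}\ge q_t/2.$$

Otherwise $q_{J-1}\le m2^{-(J-1)}\le1$ and $q_J<q_{J-1}$, which forces $q_J\le0$, a contradiction.

For this $t$ we have $F_P(\tau_t)+\gamma\tau_tq_t\le V_P$. This is clear if $q_t\le0$. In the other case, $F_P$ has slope at most $-q_t/2$ on $[\tau_{t+1},\tau_t]$, an interval of length $2\gamma\tau_t$. By (8), it follows that

$$F_P(\tau_t)+\gamma I_P(\tau_t)\le(1+\gamma)V_P.$$

Concavity of $F_Q$ and the hypothesis at $\tau_t$ now give

$$(1-2\gamma)^JV_Q\le F_Q(\tau_t)\le(1+2\gamma)V_P+2\gamma V_Q.$$

Bernoulli's inequality yields the claim. The hypothesis is symmetric in $P$ and $Q$, so the reverse bound also holds. □

## C The Error of One Layer

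This section proves Lemma 3.6. We drop the index $j$ from $\theta,p,r,\mathcal U$.

For given $C$ and $\tau$, define $g$ on each host $U\in\mathcal U$ by

$$g(x)=\max_{x'\in U}f_\tau(x')-f_\tau(x).$$

On a host of type $D$, distances to $C$ are at most $3Dr$ and differ by at most $r$. Therefore

$$0\le g\le G_D:=z(3D)^{z-1}r^z.$$

Also, $g$ vanishes outside $\mathsf{In}=\{x:v(x)<\tau\}$.

### C.1 The random events

Fix a power of two $D$ with $1\le D\le1/\eta$ and an integer $1\le\kappa\le n$. Put

$$\mu=\min\{D^2,\kappa,d\},\qquad E=K\ell\mu.$$

Consider the pairs $(C,\tau)$ for which exactly $\kappa$ hosts have type $D$. Each defines a function on $X_j$ that equals $g/G_D$ on those hosts and zero elsewhere. Let $\mathcal G_{D,\kappa}$ be the family of these functions. We check that it satisfies the hypothesis of Lemma A.2.

Rescale so that $r=1$, and put $T=3D$. There are at most $2^{4K}$ choices for the set of type-$D$ hosts; fix one. Apply Lemma A.1 either to their union, or to each host separately and take the product of the covers. For one center, the better option gives an $(\alpha/2)$-cover whose size has logarithm $\lesssim\mu\ell/\alpha^2$. We may take its functions to have values in $[0,T]$.

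Choose an element of this cover for each of the $k$ centers, and round $\min\{\tau^{1/z},T\}$ down to a multiple of $\alpha/2$. The minimum of these $k+1$ quantities approximates $f_\tau^{1/z}$ within $\alpha/2$ on the chosen hosts. It thus determines $f_\tau$ within $G_D\alpha/2$ and $g$ within $G_D\alpha$. The logarithm of the total number of choices is $\lesssim K+k\mu\ell/\alpha^2$. Since $\ell$ is large, it is at most $E/\alpha^2$.

There are $O(\ell)$ values of $D$. So with probability at least $1-O(n\ell)e^{-\ell/2}$, Lemma A.2 holds for all families $\mathcal G_{D,\kappa}$, and (4) holds for $Z'_j$ on every ring. We assume these events and fix $C$ and $\tau$.

### C.2 Constant parts and remote hosts

Put $n_U=\max\{|R_U|,\theta\}$. By (L1), $\sum_Un_U\le20K\theta$, and by (L2), $n_U\lesssim|U|$. Removing $m$ points leaves at least half of every large host. If $D_U\ge2$, each remaining point of $U$ costs at least $(D_Ur)^z$. Charging the hosts of type $1$ to $K\theta r^z$, we obtain

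$$\sum_{U\text{ large}}n_U(D_Ur)^z\lesssim K\theta r^z+\mathrm{cost}^{(m)}(X,C)\le\Psi.\tag{9}$$

On each host, $f_\tau=\max_Uf_\tau-g$. The constant part causes no error on a small host, whose ring has exact total weight. On a large host, (4) bounds its error by $2\eta n_U(3D_Ur)^z$.

A small remote host causes no error at all, since $S_U^C=R_U$. On a large remote host, the error from $g$ is at most $2n_UG_{D_U}\lesssim\eta n_U(D_Ur)^z$.

By (9), all these errors sum to $O(\eta\Psi)$.

### C.3 The remaining types

It remains to show, for each type $D\le1/\eta$ that occurs, that

$$\Big|\sum_{U:\,D_U=D}\big(S_U(g)-R_U(g)\big)\Big|\lesssim\eta\ell\,\Psi.\tag{10}$$

All sums below range over these hosts. Let $\kappa$ be their number, define $\mu$ and $E$ as in Section C.1, and put

$$\lambda=\frac{\Psi}{K\theta r^z}\ge1,\qquad y=\frac{\Psi}{(Dr)^z}=\frac{\lambda K\theta}{D^z},\qquad \sigma=\sqrt{\frac{yE}{p}}+\frac Ep.$$

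**Few inliers and few hosts.** We have

$$\sum_U\big(R_U(\mathsf{In})+S_U(\mathsf{In})\big)\lesssim y,\qquad\kappa\lesssim\frac{m+y}{\theta}.\tag{11}$$

For $D=1$, both bounds follow from (L1), (4) and $y\ge K\theta$. For $D\ge2$, every point of these hosts costs at least $(Dr)^z$. The first bound then follows from $I_X(\tau)+I_{S^C}(\tau)\le\Psi$. The second follows from $(2^{-z-2}\kappa\theta-m)(Dr)^z\le\mathrm{cost}^{(m)}(X,C)$.

**The effect of reweighting.** If $U$ is small and $R_U\ne\varnothing$, then

$$H_U=\frac{w(H_U)}{|R_U|}\,S_U.$$

This holds even when the sample is empty. So $H_U-S_U$ has one sign. By (4) and $S_U(\mathsf{In})\le|R_U|$,

$$|H_U(\mathsf{In})-S_U(\mathsf{In})|\le\sqrt{S_U(\mathsf{In})\,\ell/p}+\ell/p.$$

For all other hosts, $H_U=S_U$. There are at most $4K$ hosts and $E\ge K\ell$, so Cauchy–Schwarz and (11) give $\sum_U|H_U(\mathsf{In})-S_U(\mathsf{In})|\lesssim\sigma$. Consequently,

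$$\sum_U|H_U(g)-S_U(g)|\lesssim G_D\sigma,\qquad\sum_UH_U(\mathsf{In})\lesssim y+E/p.$$

**The sampling error.** We can now use Lemma A.2 with $\nu\lesssim y+E/p$. It gives $|\sum_U(H_U(g)-R_U(g))|\lesssim\ell G_D\sigma$. Since $G_Dy\lesssim\Psi/D$, the left side of (10) is

$$\lesssim\ell G_D\sigma\lesssim\frac{\ell\,\Psi}{D}\big(\sqrt\xi+\xi\big),\qquad\text{where }\ \xi=\frac{E}{py}=\frac{\ell\mu D^z}{\lambda M}\le\frac{\mu D^z}{\lambda\,\psi(K,\eta)}.$$

As $\eta D\le1$, (10) follows once $\xi\lesssim(\eta D)^2$. It therefore suffices to prove

$$\mu D^{z-2}/\lambda\lesssim\eta^2\,\psi(K,\eta).\tag{12}$$

**The choice of $M$.** We distinguish cases by the entry that attains the minimum in $\psi(K,\eta)$. For the first entry, use $\mu D^{z-2}\le D^z\le\eta^{-z}$. For the third, use $\mu D^{z-2}\le d\,\eta^{-\max\{0,z-2\}}$.

For the second entry, write $\chi=\chi(\eta)$ and note that $\theta\ge M\ge\ell\chi$. By (11), $\kappa\lesssim\lambda K/D^z+m/\chi$. Hence

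$$\mu D^{z-2}/\lambda\lesssim\min\{D^z,K/D^2\}+\min\{D^z,D^{z-2}m/\chi\}.$$

The first minimum is at most $(D^z)^{2/(z+2)}(K/D^2)^{z/(z+2)}=K^{z/(z+2)}$. The second is handled as follows.

- If $z\le2$, it is at most $(D^z)^{1-z/2}(D^{z-2}m/\chi)^{z/2}=(m/\chi)^{z/2}=\eta^2\chi$.
- If $z>2$ and $\chi=\sqrt m\,\eta^{-z/2}$, it is at most $\eta^{2-z}m/\chi=\eta^2\chi$.
- If $z>2$ and $\chi=m$, then $\theta\ge\ell m$, so every host is large by (L2). Now (9) gives $\kappa\lesssim y/\theta=\lambda K/D^z$, and the second minimum can be omitted.

This proves (12), and hence (10). Summing (10) over the $O(\ell)$ types and adding the error from Section C.2 proves Lemma 3.6. □
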